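\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,hyperref}
\newcommand{\independent}{\perp\!\!\!\perp}
\newcommand{\ind}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{How Often Can the Doctor Beat the Trial?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The treatment that wins a trial need not be best for every patient, so some physicians may do better than prescribing it to everyone. Shahn and Stensrud bounded the proportion of encounters with such physicians. Their bound is sharp given three mean outcomes and the treatment rate, and they left open the sharp bound given the joint law of treatment and outcome. We solve this problem. Like them, we assume that case mix is unrelated to physicians' strategies, that the data do not identify physicians, and that no strategy falls below a given floor. We derive the exact identified set for any bounded outcome, finitely many treatments, and arbitrary covariates, whether the trial supplies mean outcomes or outcome distributions. The set is determined by finite dimensional convex minimizations, which we solve in closed form for binary outcomes. With two treatments and either a binary outcome or no unmeasured confounding, we also characterize every distribution of physician performance that the data allow. In three examples, earlier bounds of 25\%, 50\%, and 90\% fall to 5\%, 15\%, and 20\%.
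\end{abstract}

\section{Introduction}

A trial compares strategies that give everyone the same treatment. A doctor can tailor treatment to the patient, and might therefore outperform every arm of the trial \citep{deaton2018}. Suppose that a trial favors a drug, and that usual care in the same population does better than treating nobody but worse than treating everybody. If your doctor advises against the drug, you might want to know how many patients could be seeing a doctor whose judgment beats `treat all'.

\citet{shahn2026} posed this question and bounded the proportion of such encounters. Their Theorem 1 is sharp given the treatment rate and the mean outcomes under `treat all', `treat none', and usual care. In their Remark 4, they observe that the joint law of treatment and outcome contains more information. They formulate the resulting optimization problem for binary outcomes without solving it, and note that continuous outcomes raise further difficulties.

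We solve this problem for all bounded outcomes, keeping their assumption that case mix is unrelated to doctors' strategies. Theorem \ref{thm:main} also allows covariates, any finite number of treatments, and any floor on doctor performance. When usual care beats the trial, it gives the sharp lower bound on the proportion of encounters with doctors who do so. Theorem \ref{thm:law} describes all possible distributions of doctor performance when there are two treatments and either the outcome is binary or there is no unmeasured confounding. The extra information has a simple source. One doctor can outperform another only on patients whom they would treat differently. Such patients turn up in more than one treatment group, so the overlap between the groups limits how much doctors can differ.

Related bounds concern the proportion of patients harmed \citep{tian2000}, the value of an oracle strategy \citep{shahnoracle}, and functionals of the joint law of potential outcomes given trial and observational data \citep{sakaguchi2025}. These quantities describe patients rather than a population of doctors, and we will see that the Fr\'echet coupling used to bound the expected harm need not be extremal for our question. Our proof borrows response types from the instrumental variable literature \citep{imbens1994,balke1997,kitagawa2021,song2024}. There, the instrument is observed and the laws of the potential outcomes are unknown. Here, those laws are known and the instrument, whether the doctor is good, is not observed.

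\section{Setting}

All probabilities refer to a target population of encounters. Let $\mathcal A$ be a finite set of at least two treatments, and let $Y(a)\in[0,1]$ be the utility under treatment $a$. Let $Z$ denote patient characteristics, which need not be recorded. The recorded covariates $X$ are a function of $Z$ and may be constant. Doctor $d$ follows a rule $g_d$, and $D$ is the doctor at a random encounter. Usual care gives treatment $A=g_D(Z)$ and outcome $Y=Y(A)$. Variables take values in standard Borel spaces and all maps are measurable. Define
\[
V^d\equiv E[Y(g_d(Z))],\qquad V_U\equiv E[Y].
\]
When $\mathcal A=\{0,1\}$, we also write $V_T\equiv E[Y(1)]$, $V_C\equiv E[Y(0)]$, and $p\equiv P(A=1)$.

We consider two versions of exchangeable assignment to doctors, one for means and one for laws.

\begin{assumption}[Case mix is unrelated to strategy]\label{ass:mix}
$Z\independent D$, and either
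\begin{itemize}
\item[\textup{(M)}] $E[Y(a)\mid Z,D]=E[Y(a)\mid Z]$ for every $a$, or
\item[\textup{(L)}] $Y(a)\independent D\mid Z$ for every $a$.
\end{itemize}
\end{assumption}

\noindent Version (M) is Assumption 1 of \citet{shahn2026}, once doctors with the same rule are regarded as the same doctor. Indeed, they require a doctor's case mix $F_D$ to be independent of the rule $g_D$, which gives $P(Z\in B\mid g_D)=E[F_D(B)\mid g_D]=P(Z\in B)$. Conversely, $Z\independent D$ makes $F_D$ constant. Version (L) is stronger, and holds when patients are randomized to doctors. The versions coincide for binary outcomes. Under either one, writing $\mu_a(Z)\equiv E[Y(a)\mid Z]$,
\[
V^d=E[\mu_{g_d(Z)}(Z)],\qquad E[Y\mid D]=V^D,\qquad E[V^D]=V_U.
\]

\begin{assumption}[Floor]\label{ass:floor}
$V^D\ge \ell$ almost surely, for a given $\ell\in[0,V_U]$.
\end{assumption}

\noindent \citet{shahn2026} take $\ell=V_C$. Taking $\ell=0$ imposes no restriction.

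The data consist of the usual care law of $(X,A,Y)$ and, for each $a$, the law of $(X,Y(a))$. The latter could come from a trial, transported to the target population if necessary. Lemma \ref{lem:means} below covers trials that supply only means. Doctors are not identified in the data. Let $I_a\equiv\ind\{A=a\}$. By subtraction, the data determine the law $\nu_a$ of $(X,Y(a),I_a)$:
\[
P\{(X,Y(a))\in B,\ I_a=0\}=P\{(X,Y(a))\in B\}-P\{(X,Y)\in B,\ A=a\}.
\]
Conversely, the $\nu_a$ determine the data.

A \emph{model} specifies the rules and a joint law of $Z$, $D$, and the potential outcomes. It is \emph{compatible} if it reproduces the data and satisfies the chosen version of Assumption \ref{ass:mix}. The \emph{identified set} of a quantity is the set of its values over compatible models that also satisfy Assumption \ref{ass:floor}.

\section{Preliminary results}

We first ask how far apart two groups of doctors can be. For a set $\mathcal G$ of doctors with $P(D\in\mathcal G)=\pi\in(0,1)$, call
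\[
E[V^D\mid D\in\mathcal G]-E[V^D\mid D\notin\mathcal G]
\]
the \emph{gap} of $\mathcal G$. We now define a function $K(\pi)$ of the data, which will turn out to be the largest possible gap.

Let $\mathcal C\equiv\{\kappa\in\mathbb R^{\mathcal A}:\kappa_a+\kappa_b\ge0\text{ for all }a\ne b\}$. For $s\in\mathbb R$ and $\kappa\in\mathcal C$, put
\[
\lambda_a\equiv\kappa_a+Y(a)-s,\qquad \lambda'_a\equiv\kappa_a-Y(a)+s.
\]
If a doctor in $\mathcal G$ would choose $a$ and a doctor outside $\mathcal G$ would choose $b\ne a$, the patient gains $Y(a)-Y(b)\le\lambda_a+\lambda'_b$ by seeing the first doctor. Each term on the right involves only one potential outcome, so it can be bounded using the data.

Under version (M), define
\begin{equation}\label{eq:kM}
\begin{aligned}
k_\pi(x)\equiv\inf_{s,\kappa,\alpha,\alpha'}\ \sum_a E\Big[\max\big\{0,\ &\lambda_a+(I_a-\pi)\,\alpha_a(Y(a)),\\
&\lambda'_a+(I_a-1+\pi)\,\alpha'_a(Y(a))\big\}\ \Big|\ X=x\Big],
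\end{aligned}
\end{equation}
where $\alpha_a$ and $\alpha'_a$ range over affine functions. This is a convex minimization in $5|\mathcal A|+1$ real variables.

Under version (L), let $q_a\equiv P\{A=a\mid X,Y(a)\}$, which is determined by $\nu_a$, and define instead
\begin{equation}\label{eq:kL}
k_\pi(x)\equiv\inf_{s,\kappa}\ \sum_a E\big[\psi_\pi(q_a;\lambda_a,\lambda'_a)\mid X=x\big].
\end{equation}
Here $\psi_\pi(q;\lambda,\lambda')$ is the maximum of $\lambda c+\lambda'c'$ over the polygon
\begin{equation}\label{eq:polygon}
c,c'\ge0,\qquad \pi c+(1-\pi)c'\le q,\qquad (1-\pi)c+\pi c'\le1-q.
\end{equation}
Checking its vertices shows that $\psi_\pi(q;\lambda,\lambda')$ is the largest of
\[
0,\qquad \lambda\min\Big\{\frac q\pi,\frac{1-q}{1-\pi}\Big\},\qquad
\lambda'\min\Big\{\frac q{1-\pi},\frac{1-q}{\pi}\Big\},\qquad
\frac{\lambda(1-\pi-q)+\lambda'(q-\pi)}{1-2\pi},
\]
where the last term is included only if $q$ lies strictly between $\pi$ and $1-\pi$. Under either version, set
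\[
K(\pi)\equiv E[k_\pi(X)].
\]

Both objectives are nondecreasing in $\kappa$. Let $\kappa^j\in\mathcal C$ equal $-1$ in coordinate $j$ and $1$ elsewhere. Every $\kappa\in\mathcal C$ dominates some $t\kappa^j$ with $t\ge0$: take $j$ to be a smallest coordinate and $t=\max\{0,-\kappa_j\}$. Thus \eqref{eq:kL} requires only a minimization over the two scalars $(s,t)$ for each $j$, however many treatments there are.

The following lemma reduces the case of a trial that reports only means to the case already described.

\begin{lemma}\label{lem:means}
Suppose that the data are the law of $(X,A,Y)$ and the means $E[Y(a)\mid X]$. Define $\nu^*_a$ by taking $Y(a)$, given $X$ and $I_a=0$, to be Bernoulli with the mean that these data imply. Under Assumption \ref{ass:mix}\textup{(M)}, the laws of $V^D$ compatible with these data are exactly those compatible with $(\nu_a^*)_{a\in\mathcal A}$.
\end{lemma}

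\begin{proof}
A model that reproduces the $\nu_a^*$ reproduces the stated data. Conversely, take a model compatible with the stated data and an independent uniform variable $U$. Replace $Y(a)$ by $I_aY(a)+(1-I_a)\ind\{U\le Y(a)\}$. This changes neither $Y$ nor $E[Y(a)\mid Z,D]$. It therefore preserves (M) and every $V^d$, and it produces the laws $\nu_a^*$.
\end{proof}

\section{How often can the expert win?}

We now bound the proportion of encounters with doctors whose value reaches a level $v$. To compare doctors with `treat all', take $v=V_T+\delta^*$. For $\varepsilon>0$, define
\begin{align*}
\pi^+(\varepsilon)&\equiv\sup\{\pi\in(0,1):(1-\pi)K(\pi)\ge\varepsilon\},\\
\pi^-(\varepsilon)&\equiv\sup\{\pi\in(0,1):(1-\pi)K(1-\pi)\ge\varepsilon\},
\end{align*}
with $\sup\emptyset=0$.

\begin{theorem}\label{thm:main}
Suppose that $\mathcal A$ is finite, $Y(a)\in[0,1]$, and Assumptions \ref{ass:mix} and \ref{ass:floor} hold. Compute $K$ from \eqref{eq:kM} under version \textup{(M)} and from \eqref{eq:kL} under version \textup{(L)}.
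\begin{itemize}
\item[\textup{(i)}] Over compatible models, with no floor imposed, the largest gap of a set of probability $\pi$ is $K(\pi)$. The function $K$ is continuous on $(0,1)$, $(1-\pi)K(\pi)$ is nonincreasing, and $\pi K(\pi)$ is nondecreasing.
\item[\textup{(ii)}] For $v>V_U$, the identified set of $P(V^D\ge v)$ is the interval
\begin{equation}\label{eq:main}
\left[0,\ \min\left\{\frac{V_U-\ell}{v-\ell},\ \pi^+(v-V_U)\right\}\right].
\end{equation}
\item[\textup{(iii)}] For $\ell\le v<V_U$, the identified set of $P(V^D>v)$ is $[1-\pi^-(V_U-v),\ 1]$.
\end{itemize}
Under version \textup{(M)}, the same statements hold when only the means $E[Y(a)\mid X]$ accompany the law of $(X,A,Y)$, with $K$ computed from the laws $\nu_a^*$.
\end{theorem}

\begin{proof}
See Appendix A.
\end{proof}

Take two treatments, constant $X$, and $\ell=V_C$. The last sentence of the theorem then solves the problem in Remark 4 of \citet{shahn2026}, under their assumptions and for any outcome in $[0,1]$. Our bound never exceeds theirs, because it is attained by a model to which their theorem applies. The first term in \eqref{eq:main} is their Markov bound. The second term can be found by bisection, thanks to the monotonicity in (i). Part (iii) addresses the case $V_U>V_T$, in which it gives the smallest proportion of encounters with doctors who beat `treat all'.

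For binary outcomes, the minimization can be done explicitly.

\begin{corollary}\label{cor:binary}
In the setting of Theorem \ref{thm:main}, suppose that every $Y(a)$ is binary. Define
\begin{align*}
R_a&\equiv\min\left\{\frac{P(Y(a)=1,A=a\mid X)}{\pi},\ \frac{P(Y(a)=1,A\ne a\mid X)}{1-\pi}\right\},\\
S_a&\equiv\min\left\{\frac{P(Y(a)=0,A=a\mid X)}{1-\pi},\ \frac{P(Y(a)=0,A\ne a\mid X)}{\pi}\right\}.
\end{align*}
Then
\begin{equation}\label{eq:binary}
K(\pi)=E\left[\min\Big\{\sum_aR_a,\ \sum_aS_a,\ \min_j\sum_{a\ne j}(R_a+S_a)\Big\}\right].
\end{equation}
\end{corollary}

\begin{proof}
See Appendix B.
\end{proof}

Theorem \ref{thm:main} treats one level $v$ at a time. In two common situations we can describe the whole distribution of $V^D$. Let $\mathcal A=\{0,1\}$, and let $Q_{ai}(\cdot\mid X)$ be the quantile function of $Y(a)$ given $X$ and $A=i$. Writing $z_\pm=\max\{\pm z,0\}$, define
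\begin{align*}
B_i&\equiv P(A=i\mid X)\int_0^1\{Q_{1i}(u\mid X)-Q_{0i}(1-u\mid X)\}_+\,du,\\
H_i&\equiv P(A=i\mid X)\int_0^1\{Q_{1i}(u\mid X)-Q_{0i}(1-u\mid X)\}_-\,du.
\end{align*}
These are the Fr\'echet upper bounds on the expected benefit and harm contributed by treatment group $i$; see \citet{cambanis1976} and \citet{sakaguchi2025}. Put
\[
\Gamma(\pi)\equiv E\big[\min\{(1-\pi)B_1,\ \pi B_0\}+\min\{(1-\pi)H_0,\ \pi H_1\}\big].
\]

\begin{theorem}\label{thm:law}
Suppose that $\mathcal A=\{0,1\}$ and Assumptions \ref{ass:mix} (either version) and \ref{ass:floor} hold. Then $\pi(1-\pi)K(\pi)\le\Gamma(\pi)$ for all $\pi\in(0,1)$. Suppose in addition that the potential outcomes are binary, or that the data satisfy $Y(a)\independent A\mid X$ for $a=0,1$. Then equality holds, and a distribution $F$ belongs to the identified set for the law of $V^D$ if and only if it is supported on $[\ell,1]$, has mean $V_U$, and satisfies
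\begin{equation}\label{eq:law}
\int_{1-\pi}^1F^{-1}(u)\,du\le\pi V_U+\Gamma(\pi)\qquad\text{for all }\pi\in(0,1).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:simple}
Suppose that all conditions of Theorem \ref{thm:law} hold, $X$ is constant, $V_T>V_U>V_C$, and $\ell=V_C$. For $0\le\delta^*\le H_0+H_1$, the sharp upper bound on $P(V^D\ge V_T+\delta^*)$ is
\begin{equation}\label{eq:simple}
\min\left\{\frac{V_U-V_C}{V_T-V_C+\delta^*},\ \frac{H_0}{\delta^*}\right\},
\end{equation}
where the second term is omitted if $\delta^*=0$. For $\delta^*>H_0+H_1$, the probability is zero.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:law} and Corollary \ref{cor:simple}]
See Appendix C.
\end{proof}

For binary outcomes and constant $X$, $H_0+H_1$ is the upper bound of \citet{tian2000} on the proportion harmed, and
\[
H_0=\min\{P(A=0,Y=1),\ \ 1-V_T-P(A=1,Y=0)\}.
\]
For $\delta^*>0$, the bound of \citet{shahn2026} is \eqref{eq:simple} with $H_0$ replaced by $(1-V_T+V_U-p)/2$. That number is the average of the two entries whose minimum is $H_0$. Their second term therefore agrees with ours only when these entries happen to be equal.

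\begin{remark}[Confidence limits]
Formula \eqref{eq:kM} lends itself to the dual approach to inference of \citet{ji2023}. For each $\pi$, fix bounded choices of $(s,\kappa,\alpha,\alpha')$ as functions of $X$, fitted on separate data. Let $\phi_a(X,Y(a),I_a)$ denote the resulting integrand. However poor the fit,
\[
K(\pi)\le J_\pi\equiv\sum_aE[\phi_a(X,Y(a),0)]+E[\phi_A(X,Y,1)-\phi_A(X,Y,0)].
\]
With random samples from usual care and from each trial arm, all drawn from the target population, $J_\pi$ is a sum of means of bounded observed variables. For $v>V_U$, the true value $\pi=P(V^D\ge v)$ is either zero or satisfies $(1-\pi)J_\pi+V_U-v\ge0$. Test this inequality for each $\pi$, for example by Hoeffding's inequality. The supremum of the values not rejected is a valid upper confidence limit, since only the test of the true value matters.
\end{remark}

We illustrate the results with three examples, each with $\ell=V_C$. The first comes from \citet{shahn2026}. Suppose that $V_T=0.22$, $V_U=0.20$, $V_C=0.17$, $p=0.97$, and $\delta^*=0.02$, so that their bound is $25\%$. Suppose also that the outcome is binary and that $30\%$ of untreated patients do well. Then $H_0=\min\{0.009,0.001\}$, and \eqref{eq:simple} gives
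\[
\min\left\{\frac{0.03}{0.07},\frac{0.001}{0.02}\right\}=5\%.
\]
If instead one third of untreated patients do well, the sharp bound is zero. Their bound remains $25\%$.

The second example shows that covariates can help even when $\delta^*=0$. Consider two equally large strata with no confounding within strata. In both, the success probability is $0.9$ under treatment and $0.5$ under control. Usual care treats $90\%$ of the first stratum and $10\%$ of the second, so $V_U=0.7$. Ignoring the strata, up to $50\%$ of encounters could be with doctors who do at least as well as `treat all'. Using the strata, $\Gamma(\pi)=0.03$ for $\pi\in[0.1,0.9]$, and the sharp bound is
\[
\frac{0.03}{0.9-0.7}=15\%.
\]

In the third example, the outcome has three values. Under usual care, $10\%$ of patients are untreated and have $Y=1/2$, $2.5\%$ are treated and have $Y=1$, and $87.5\%$ are treated and have $Y=1/2$. The trial gives $V_T=0.5625$ and $V_C=0.0625$. Since $V_U=0.5125$, the earlier bound for $\delta^*=0$ is $90\%$.

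The sharp bound is $20\%$, as can be checked directly. The value of $V_T$ forces $Y(1)=1$ among the untreated. Hence patients with $P(A=0\mid Z)>0$ have $\mu_1(Z)=1$ and $\mu_0(Z)=1/2$, and a doctor must treat almost all of them to match `treat all'. Those of them who are actually treated have $Y=1$, so at most $0.025/(0.025+0.1)=20\%$ of them are treated. To attain the bound, let $12.5\%$ of patients have $(Y(0),Y(1))=(1/2,1)$ and the rest have $(0,1/2)$. Let $20\%$ of encounters be with doctors who treat everyone, and let the other doctors treat only the second kind of patient.

Fr\'echet bounds do not give this answer, even if we know the outcome distributions of this model. Using $\Gamma$ in place of $\pi(1-\pi)K$ returns $90\%$. Pairing the potential outcomes in opposite order within treatment groups makes $A$ a function of $(Y(0),Y(1))$ and returns $0\%$. In particular, the equality in Theorem \ref{thm:law} needs its additional condition.

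\section{Discussion}

Our results answer the question of \citet{shahn2026} for data that record treatments, outcomes, and covariates but not doctors. Mean outcomes show how much usual care loses relative to the best arm of a trial. The joint law also limits how unevenly that loss can be spread among doctors. When doctors rarely disagree about the patients for whom treatment matters, few of them can be much better than usual care as a whole.

Several limitations remain. Assumption \ref{ass:mix} is strong, and we impose it marginally, so it rules out sorting of patients to strategies even on recorded covariates. Outside the cases in Theorem \ref{thm:law}, sharpness holds separately for each level $v$. When the outcome is not binary and the trial reports only means, our bound is sharp under (M); it remains valid under (L), but we do not claim that it is sharp there. We have also not used repeated encounters with identified doctors, which could narrow the bounds further. Finally, the bounds describe a random encounter. A patient who knows something about their own doctor may reasonably hold a different belief.

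\section*{Appendix}
\subsection*{Appendix A: Proof of Theorem \ref{thm:main}}

We express the largest gap as a linear program, show that its dual value is $K(\pi)$, and then pass from gaps to tail probabilities. The floor plays no role until the last step. We begin with a fact about matrices.

\begin{lemma}\label{lem:matrix}
Nonnegative vectors $u,u'\in\mathbb R^{\mathcal A}$ are the row and column sums of a nonnegative matrix with zero diagonal if and only if, for some $\sigma$,
\begin{equation}\label{eq:flow}
\sum_au_a=\sum_au'_a=\sigma,\qquad u_a+u'_a\le\sigma\quad\text{for all }a.
\end{equation}
The matrix can be chosen as a measurable function of $(u,u')$.
\end{lemma}

\begin{proof}
By the supply and demand theorem \citep{gale1957}, such a matrix exists exactly when the totals agree and no set of rows has a larger total than the columns it is allowed to use. Two or more rows together can use every column. Row $a$ alone can use every column except $a$, which gives $u_a\le\sigma-u'_a$. For measurability, list the finitely many bases of the linear system and take the first basic solution that is nonnegative.
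\end{proof}

Fix $\pi\in(0,1)$. Let $\mathcal H$ be the affine functions on $[0,1]$ under (M), and all bounded measurable functions under (L). In both cases, Assumption \ref{ass:mix} says that $Z\independent D$ and
\begin{equation}\label{eq:H}
E[h(Y(a))\mid Z,D]=E[h(Y(a))\mid Z]\qquad\text{for all }h\in\mathcal H,\ a\in\mathcal A.
\end{equation}
Consider the problem of maximizing
\begin{equation}\label{eq:primal}
\sum_aE[(c_a-c'_a)Y(a)]
\end{equation}
over functions $c_a,c'_a$ of $(X,Y(a),I_a)$, subject to the following almost sure constraints:
\begin{itemize}
\item[(P1)] $c_a,c'_a\ge0$ and $c_a+c'_a\le1$;
\item[(P2)] $E[c_a(I_a-\pi)h(Y(a))\mid X]=E[c'_a(I_a-1+\pi)h(Y(a))\mid X]=0$ for all $h\in\mathcal H$;
\item[(P3)] $u_a\equiv E[c_a\mid X]$ and $u'_a\equiv E[c'_a\mid X]$ satisfy \eqref{eq:flow}.
\end{itemize}
This problem depends only on the $\nu_a$, and $c=c'=0$ is feasible.

\paragraph{Step 1: every gap is the value of a feasible point.}
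Take a compatible model and a set $\mathcal G$ of probability $\pi$, and let $G=\ind\{D\in\mathcal G\}$. Draw a second doctor $D'$ from the group that does not contain $D$, independently of everything else given $G$. Let $D_1$ be whichever of $D,D'$ lies in $\mathcal G$, and let $D_0$ be the other. Given $(Z,G)$, the law of $(D_1,D_0)$ is always the product of the laws of the two groups. Hence $Z$, $G$, $D_1$, and $D_0$ are mutually independent. Also, \eqref{eq:H} remains true if we condition on $(Z,G,D_1,D_0)$ on its left side.

Put $T_i=g_{D_i}(Z)$, so that $A=T_G$, and define
\[
C_a=\ind\{T_1=a\ne T_0\},\qquad C'_a=\ind\{T_0=a\ne T_1\}.
\]
The gap equals
\begin{equation}\label{eq:gap}
E[\mu_{T_1}(Z)-\mu_{T_0}(Z)]=\sum_aE[(C_a-C'_a)\mu_a(Z)]=\sum_aE[(C_a-C'_a)Y(a)].
\end{equation}
Let $c_a$ and $c'_a$ be the conditional expectations of $C_a$ and $C'_a$ given $(X,Y(a),I_a)$. Then (P1) holds and \eqref{eq:primal} equals \eqref{eq:gap}. When $C_a=1$ we have $I_a=G$, so
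\[
E[c_a(I_a-\pi)h(Y(a))\mid X]=E\big[C_a(G-\pi)E\{h(Y(a))\mid Z\}\mid X\big]=0,
\]
because $G$ is independent of $(Z,D_1,D_0)$. When $C'_a=1$ we have $I_a=1-G$, and the same argument gives the other half of (P2). Finally, $u$ and $u'$ are the row and column sums of the off-diagonal probabilities $P(T_1=a,T_0=b\mid X)$, which gives (P3).

\paragraph{Step 2: every feasible value is a gap.}
Let $(c,c')$ be feasible. Extend $\nu_a$ by a label $W_a\in\{+,-,\circ\}$, drawn with conditional probabilities $c_a$, $c'_a$, and $1-c_a-c'_a$. Call the extended law $\tilde\nu_a$. By (P2) with $h=1$, the conditional probabilities given $X$ of four values of $(W_a,I_a)$ are
\begin{equation}\label{eq:cells}
(+,1):\ \pi u_a,\qquad(+,0):\ (1-\pi)u_a,\qquad(-,1):\ (1-\pi)u'_a,\qquad(-,0):\ \pi u'_a.
\end{equation}
The conditional probability of $(\circ,1)$ is therefore
\[
N_{aa}\equiv P(A=a\mid X)-\pi u_a-(1-\pi)u'_a\ge0.
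\]
Use Lemma \ref{lem:matrix} to choose $N_{ab}$, $a\ne b$, with row sums $u$ and column sums $u'$. The diagonal entries of $N$ sum to $1-\sigma$ and the other entries sum to $\sigma$. Thus $N$ is a probability distribution on $\mathcal A^2$ for almost every $X$.

We now build a model with two doctors. Draw $X$, then $(T_1,T_0)$ from $N$, and independently $G\sim\mathrm{Bernoulli}(\pi)$. Set $Z=(X,T_1,T_0)$, $D=G$, and $g_i(Z)=T_i$. Set $W_a=+$ if $T_1=a\ne T_0$, $W_a=-$ if $T_0=a\ne T_1$, and $W_a=\circ$ otherwise. Given $X$, the pair $(W_a,I_a)$ has the probabilities \eqref{eq:cells}, and $(\circ,1)$ has probability $N_{aa}$. So $(X,W_a,I_a)$ has the same law as under $\tilde\nu_a$. Given $(Z,G)$, draw the $Y(a)$ independently over $a$, each from its conditional law given $(X,W_a,I_a)$ under $\tilde\nu_a$. The model reproduces every $\tilde\nu_a$, and hence the data.

It remains to check \eqref{eq:H}. If $W_a=\circ$, then $I_a$ is a function of $Z$, so the law of $Y(a)$ given $(Z,G)$ does not depend on $G$. If $W_a=+$, then $I_a=G$, and (P2) and \eqref{eq:cells} give
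\[
\pi(1-\pi)u_a\big\{E[h(Y(a))\mid X,W_a=+,I_a=1]-E[h(Y(a))\mid X,W_a=+,I_a=0]\big\}=0.
\]
Since $u_a>0$ almost surely on $\{W_a=+\}$, the two conditional means agree there. The case $W_a=-$ is symmetric. The model is therefore compatible, and by \eqref{eq:gap} the gap of $\{1\}$ equals \eqref{eq:primal}.

\paragraph{Step 3: the maximum is attained and equals $K(\pi)$.}
We use the following case of the minimax theorem of \citet{sion1958}. Let $\mathcal K$ and $\Theta$ be convex subsets of topological vector spaces, with $\mathcal K$ compact. If $\mathcal L$ is continuous and affine in each argument separately, then $\max_{\mathcal K}\inf_\Theta\mathcal L=\inf_\Theta\max_{\mathcal K}\mathcal L$.

Under (M), let $\mathcal K$ be the set defined by (P1). It is closed, bounded, and convex in $\prod_aL^2(\nu_a)^2$, and so weakly compact. Let $\Theta$ consist of the bounded measurable maps $x\mapsto(s,\kappa,\alpha,\alpha')$ with $\kappa(x)\in\mathcal C$, with the supremum norm. Define
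\[
\mathcal L=\sum_aE\Big[c_a\{\lambda_a+(I_a-\pi)\alpha_a(Y(a))\}+c'_a\{\lambda'_a+(I_a-1+\pi)\alpha'_a(Y(a))\}\Big].
\]
If (P2) and (P3) hold, then $\mathcal L$ exceeds \eqref{eq:primal} by
\[
E\Big[\sum_a\kappa_a(u_a+u'_a)\Big]=E\Big[\sum_{a\ne b}N_{ab}(\kappa_a+\kappa_b)\Big]\ge0,
\]
and the excess is zero when $\kappa=0$. If (P2) fails, or if $\sum_au_a\ne\sum_au'_a$ with positive probability, we can send $\mathcal L$ to $-\infty$ by scaling a suitable $\alpha$, $\alpha'$, or $s$. In the remaining case, $u_j+u'_j>\sigma$ on an event of positive probability, for some $j$. Taking $\kappa=t\kappa^j$ on that event contributes $2t(\sigma-u_j-u'_j)$ there, and again $\mathcal L\to-\infty$ as $t\to\infty$. Hence $\max_{\mathcal K}\inf_\Theta\mathcal L$ is the attained maximum of our problem. For fixed multipliers, maximizing pointwise over the triangle (P1) gives the integrand of \eqref{eq:kM}.

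Under (L), drop $\alpha$ and $\alpha'$, and let $\mathcal K$ be the set defined by (P1) and (P2). It is again weakly compact and convex, and the same argument identifies $\max_{\mathcal K}\inf_\Theta\mathcal L$. Now $\mathcal L$ depends on $(c,c')$ only through $\bar c_a=E[c_a\mid X,Y(a)]$ and $\bar c'_a=E[c'_a\mid X,Y(a)]$. Write $c_a(i)$ and $c'_a(i)$ for the values at $I_a=i$. Constraint (P2) is equivalent to
\begin{align*}
q_ac_a(1)&=\pi\bar c_a,&(1-q_a)c_a(0)&=(1-\pi)\bar c_a,\\
q_ac'_a(1)&=(1-\pi)\bar c'_a,&(1-q_a)c'_a(0)&=\pi\bar c'_a.
\end{align*}
Thus (P1) places $(\bar c_a,\bar c'_a)$ in the polygon \eqref{eq:polygon} with $q=q_a$. Conversely, any measurable choice from that polygon defines a point of $\mathcal K$ through these equations, with $0/0=0$. Choosing the best vertex pointwise gives the integrand of \eqref{eq:kL}.

In both versions, the maximum is therefore $\inf_{\theta(\cdot)\in\Theta}E[J(X,\theta(X))]$, where $J(x,\theta)$ is the objective defining $k_\pi(x)$. This is at least $K(\pi)$. The function $J$ is nonnegative, measurable in $x$, continuous in $\theta$, and bounded on bounded sets of $\theta$. Take a dense sequence $\theta_1,\theta_2,\dots$ in the finite dimensional parameter set. Choosing the best of $\theta_1,\dots,\theta_n$ at each $x$ defines an element of $\Theta$, and $\min_{i\le n}J(x,\theta_i)$ decreases to $k_\pi(x)$. By dominated convergence, the infimum equals $K(\pi)$. With Steps 1 and 2, this shows that $K(\pi)$ is the largest gap. In particular, $0\le K(\pi)\le1$.

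\paragraph{Step 4: mixing the two doctors.}
Apply Step 2 to a maximizer. The two doctors have values
\[
v_0=V_U-\pi K(\pi),\qquad v_1=V_U+(1-\pi)K(\pi).
\]
We claim that every law $F$ on $[v_0,v_1]$ with mean $V_U$ is the law of $V^D$ in a compatible model. If $K(\pi)=0$, there is nothing to prove. Otherwise, add an independent uniform variable $U$ to the patient characteristics, and draw $D\sim F$ independently of $(Z,U)$. Doctor $d$ assigns $T_1$ if $U\le(d-v_0)/K(\pi)$ and $T_0$ otherwise. Let $G$ indicate that doctor $D$ takes the first option, and draw the outcomes given $(Z,G)$ as in Step 2.

The variable $G$ is Bernoulli with mean $(V_U-v_0)/K(\pi)=\pi$ and is independent of $Z$, so the data are unchanged. Moreover,
\[
E[h(Y(a))\mid Z,U,D]=E[h(Y(a))\mid Z,G]=E[h(Y(a))\mid Z],
\]
so Assumption \ref{ass:mix} holds. Finally, $V^d=v_0+(v_1-v_0)(d-v_0)/K(\pi)=d$. This proves the claim.

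Suppose that $K(\pi)>0$. For $\rho<\pi$, put mass $\rho$ at $v_1$ and the rest at the point that makes the mean $V_U$. That point lies in $[v_0,v_1)$, and the gap is $(1-\pi)K(\pi)/(1-\rho)$. Hence $(1-\rho)K(\rho)\ge(1-\pi)K(\pi)$. For $\rho>\pi$, putting mass $1-\rho$ at $v_0$ similarly gives $\rho K(\rho)\ge\pi K(\pi)$. Both inequalities are trivial if $K(\pi)=0$. Together they imply
\[
\frac{\pi}{\rho}K(\pi)\le K(\rho)\le\frac{1-\pi}{1-\rho}K(\pi)\qquad(\pi<\rho),
\]
so $K$ is continuous. This proves (i).

\paragraph{Step 5: tail probabilities.}
The functions of $\pi$ that define $\pi^+$ and $\pi^-$ are continuous, nonincreasing, and at most $1-\pi$. Hence $\pi^\pm(\varepsilon)<1$, and the defining inequalities hold exactly on $(0,\pi^\pm(\varepsilon)]$.

For (ii), let $\pi=P(V^D\ge v)$. We have $\pi<1$ because $v>V_U$. The floor gives $V_U\ge\pi v+(1-\pi)\ell$, which is the first bound in \eqref{eq:main}. If $\pi>0$, applying (i) to $\mathcal G=\{d:V^d\ge v\}$ gives
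\[
v-V_U\le E[V^D\mid D\in\mathcal G]-V_U\le(1-\pi)K(\pi),
\]
which is the second. Conversely, take any $\pi>0$ in \eqref{eq:main}. Put mass $\pi$ at $v$ and mass $1-\pi$ at $V_U-\pi(v-V_U)/(1-\pi)$. The second bound places both points in $[v_0,v_1]$, and the first places the lower point at or above $\ell$. By Step 4, this law is attained. The value zero is attained by the point mass at $V_U$.

For (iii), let $\rho=P(V^D\le v)$, which is less than one. If $\rho>0$, applying (i) to $\{d:V^d>v\}$ gives $V_U-v\le(1-\rho)K(1-\rho)$. Thus $\rho\le\pi^-(V_U-v)$. Conversely, for any such $\rho>0$, put mass $\rho$ at $v$ and mass $1-\rho$ at $V_U+\rho(V_U-v)/(1-\rho)$. Step 4 with $\pi=1-\rho$ attains this law, and the floor holds because $v\ge\ell$. The point mass at $V_U$ gives $\rho=0$.

The last sentence of the theorem follows from Lemma \ref{lem:means}. \qed

\subsection*{Appendix B: Proof of Corollary \ref{cor:binary}}

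The two versions of Assumption \ref{ass:mix} coincide, so we may use \eqref{eq:kL}. Fix $X$, and put $\xi_a=(\kappa_a+1-s)_+$ and $\eta_a=(\kappa_a+s)_+$. In the polygon \eqref{eq:polygon}, restrict to $c'=0$ when $Y(a)=1$ and to $c=0$ when $Y(a)=0$. This shows that the objective in \eqref{eq:kL} is at least
\begin{equation}\label{eq:cover}
\sum_a(\xi_aR_a+\eta_aS_a).
\end{equation}
Equality holds if the discarded coefficients, $\kappa_a-1+s$ and $\kappa_a-s$, are all nonpositive. They are nonpositive for $(s,\kappa)=(0,0)$, $(1,0)$, and $(\tfrac12,\tfrac12\kappa^j)$. These choices give $\sum_aR_a$, $\sum_aS_a$, and $\sum_{a\ne j}(R_a+S_a)$, respectively. So $k_\pi$ is at most the minimum in \eqref{eq:binary}.

For the reverse inequality, we use the standard rounding argument for bipartite vertex covers. Since $\kappa\in\mathcal C$, we have $\xi_a+\eta_b\ge1$ whenever $a\ne b$. Draw a uniform $U$. Select each $R_a$ with $\xi_a>U$ and each $S_b$ with $\eta_b\ge1-U$. The expected total selected is at most \eqref{eq:cover}. If $R_a$ is not selected, then every $S_b$ with $b\ne a$ is selected. Thus either all the $R_a$ are selected, or at least two are omitted and all the $S_b$ are selected, or exactly one $R_j$ is omitted and both $R_a$ and $S_a$ are selected for all $a\ne j$. In each case the total is at least the minimum in \eqref{eq:binary}. \qed

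\subsection*{Appendix C: Proof of Theorem \ref{thm:law} and Corollary \ref{cor:simple}}

Write $\tau=Y(1)-Y(0)$ and $\bar\tau=\mu_1(Z)-\mu_0(Z)$.

\paragraph{Necessity.}
Among random pairs with given marginals, pairing in opposite order maximizes the mean of any convex function of the difference \citep{cambanis1976}. In a compatible model, $\bar\tau=E[\tau\mid Z,D]$ and $A$ is a function of $(Z,D)$. Jensen's inequality therefore gives
\[
E[I_i\bar\tau_+\mid X]\le E[I_i\tau_+\mid X]\le B_i,\qquad E[I_i\bar\tau_-\mid X]\le E[I_i\tau_-\mid X]\le H_i.
\]
Let $G\in\{0,1\}$ have mean $\pi$ and be a function of $D$ and independent randomization. Then $E[(G-\pi)f(Z)\mid X]=0$ for every bounded $f$. Since $\mu_A=(\mu_0-\bar\tau_-)+A\bar\tau_++(1-A)\bar\tau_-$,
\[
E[(G-\pi)V^D]=E[(G-\pi)A\bar\tau_+]+E[(G-\pi)(1-A)\bar\tau_-].
\]
Given $X$, the first term is at most $(1-\pi)B_1$. It also equals $E[(\pi-G)(1-A)\bar\tau_+\mid X]$, which is at most $\pi B_0$. In the same way, the second term is at most both $(1-\pi)H_0$ and $\pi H_1$. Hence
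\[
E[(G-\pi)V^D]\le\Gamma(\pi).
\]
For $G=\ind\{D\in\mathcal G\}$, the left side is $\pi(1-\pi)$ times the gap, so $\pi(1-\pi)K(\pi)\le\Gamma(\pi)$. Letting $G$ select the top fraction $\pi$ of $V^D$, with ties broken at random, gives \eqref{eq:law}.

\paragraph{Sufficiency.}
Pair $Y(0)$ and $Y(1)$ in opposite order given $(X,A)$. Under this law, let $Z_0=(X,Y(0),Y(1))$ and $e=P(A=1\mid Z_0)$. Then
\[
E[\tau_+e\mid X]=B_1,\quad E[\tau_+(1-e)\mid X]=B_0,\quad E[\tau_-e\mid X]=H_1,\quad E[\tau_-(1-e)\mid X]=H_0.
\]
On each of the events $\{\tau>0\}$ and $\{\tau<0\}$, $e$ is a function of $X$ alone. For binary outcomes, this is because each event fixes both potential outcomes. If $Y(a)\independent A\mid X$, it is because the paired law is the same in both treatment groups, so that $e=P(A=1\mid X)$.

We next define nested rules, in the manner of \citet{lorentz1949}. For $u\in(0,1)$, rule $u$ treats if $\tau\ge0$ and $u\le e$, or if $\tau<0$ and $u>1-e$. A rule drawn uniformly and independently of $Z_0$ treats with probability $e$, and so reproduces the data. The value of rule $u$ is
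\[
w(u)=E\big[Y(0)+\tau_+\ind\{u\le e\}-\tau_-\ind\{u>1-e\}\big],
\]
which is nonincreasing and integrates to $V_U$. Furthermore,
\begin{align*}
\int_0^\pi w(u)\,du-\pi V_U
&=E\big[\tau_+\{\min(\pi,e)-\pi e\}+\tau_-\{\pi e-(\pi+e-1)_+\}\big]\\
&=E\big[\tau_+\min\{(1-\pi)e,\pi(1-e)\}+\tau_-\min\{(1-\pi)(1-e),\pi e\}\big]\\
&=\Gamma(\pi).
\end{align*}
The last equality holds because, given $X$, each minimum is constant on the event where its coefficient is nonzero. Taking a uniformly drawn rule as the doctor and $\mathcal G=(0,\pi]$ shows that $\pi(1-\pi)K(\pi)=\Gamma(\pi)$.

Now let $F$ satisfy the stated conditions, and let $U$ be uniform. For integrable laws with equal means, ordering of all upper quantile integrals is equivalent to the convex order \citep[Section 3.A]{shaked2007}. So $F$ is below the law of $w(U)$ in convex order. By the theorem of \citet{strassen1965}, there is a joint law of $V\sim F$ and $U$ with $E[w(U)\mid V]=V$. Represent it as $U=\omega(V,U')$, with $U'$ uniform and independent of $V$.

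Draw $Z_0$ independently of $(V,U')$, and set $Z=(Z_0,U')$ and $D=V$. Let doctor $d$ apply rule $\omega(d,U')$. The rule actually applied is uniform and independent of $Z_0$, so the data are reproduced. Both versions of Assumption \ref{ass:mix} hold, since $Z\independent D$ and the potential outcomes are functions of $Z$. Finally, $V^d=E[w(\omega(d,U'))]=d$ for $F$-almost every $d$. Thus $V^D\sim F$, and the floor holds.

\paragraph{The case without covariates.}
Let $r=V_U-V_C=B_1-H_1$ and $m=V_T-V_U=B_0-H_0$. By Theorems \ref{thm:main} and \ref{thm:law}, a proportion $\pi\in(0,1)$ is attainable exactly when
\[
\pi(m+\delta^*)\le(1-\pi)r\qquad\text{and}\qquad\pi(m+\delta^*)\le\Gamma(\pi).
\]
The first inequality is the first term of \eqref{eq:simple}. The function $\Gamma$ is the minimum of four sums. Two of them contain $(1-\pi)B_1\ge(1-\pi)r$, and so impose nothing beyond the first inequality. The other two are
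\[
\pi B_0+(1-\pi)H_0=\pi m+H_0,\qquad\pi B_0+\pi H_1=\pi(m+H_0+H_1).
\]
They impose $\pi\delta^*\le H_0$ and $\delta^*\le H_0+H_1$, respectively. This proves Corollary \ref{cor:simple}. \qed

\end{document}
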